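# Maximum Smoothed Likelihood with an Arbitrary Kernel: An Equivalence Theorem for Densities of Finite Fisher Information on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pdf on $[0,1]^d$ is observed through a known Markov kernel. We study the maximum smoothed likelihood estimator of Eggermont and LaRiccia, with a deterministic bandwidth $h$ and a symmetric smoother dominated by a multiple of the normal density. We show that it is strongly $L^1$-consistent for every identifiable kernel and every pdf of finite Fisher information if and only if $h\to0$ and $\liminf nh^{d+2}>0$. The kernel need not be positive or continuous, or even have a density. Sufficiency comes from a finite sample inequality whose constants do not depend on the kernel. This inequality also shows that, over Fisher information balls, the single bandwidth $n^{-1/(d+2)}$ attains the minimax $L^1$ rate in every problem where that rate is logarithmic. Without identifiability, for the normal smoother with $h\to0$ and $nh^{d+2}\to\infty$, the estimator approaches in probability the set of solutions of least Fisher information. Some restriction on the pdf is unavoidable: for a certain identifiable kernel, no estimator is consistent for all pdfs.

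## 1. Introduction

Let $Y$ be a random variable with an unknown pdf $f^*$ on $\Omega=[0,1]^d$. We observe independent copies $X_1,\dots,X_n$ of a random variable $X$, whose conditional law given $Y$ is a known Markov kernel. If the kernel has a density $k$, then $X$ has the pdf

$$g(x)=[\mathcal Kf^*](x)=\int_\Omega k(x,y)f^*(y)\,dy. \tag{1.1}$$

Deconvolution, stereology, emission tomography and nonparametric mixture models all have this form.

Maximum likelihood does not in general produce a pdf here. Silverman, Jones, Wilson and Nychka (1990) therefore inserted a smoothing operator $S$, of bandwidth $h$, into the EM algorithm. Eggermont and LaRiccia (1995), referred to below as EL, used in addition the nonlinear smoother $\mathcal Nf=\exp(S\log f)$ [see also Eggermont (1999)]. Their NEMS algorithm solves the problem

$$\text{minimize}\quad L_n(f)=-\frac1n\sum_{i=1}^n\log[\mathcal K\mathcal Nf](X_i)\quad\text{over all pdfs } f. \tag{1.2}$$

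When $X=Y$, the solution is the ordinary kernel density estimator, so (1.2) extends that estimator to every inverse problem. For the ordinary estimator it is known exactly when it works: by the equivalence theorem of Devroye (1983), it is $L^1$-consistent if and only if $h\to0$ and $nh^d\to\infty$.

The principal aim of EL was to prove consistency for (1.2) under minimal conditions. Besides a smoothness condition of Fisher information type on $f^*$, they required $k$ to be continuous and bounded away from zero. They lifted the smoother by a positive constant, which they suspected to be unnecessary. Their condition on $h$ involves the modulus of continuity of $k$. These assumptions exclude tomography, stereology and the direct problem itself.

We prove an equivalence theorem in which nothing is assumed about the kernel except identifiability. The estimator is consistent for all such kernels and all $f^*$ of finite Fisher information if and only if

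$$h\to0\qquad\text{and}\qquad\liminf_{n\to\infty}nh^{d+2}>0. \tag{1.3}$$

Devroye's weaker condition turns out to characterize consistency of the fitted pdf of $X$, for all kernels and all $f^*$.

The extra factor $h^2$ has a simple explanation. Fitting the noise raises the average log-likelihood by an amount of order $1/(nh^d)$, and that amount depends on where the estimate puts its mass. Moving mass in a direction that the kernel hardly sees costs only an amount of order $h^2$. When $nh^{d+2}\to0$ the gain can exceed the cost. Section 6 turns this into a counterexample with a single identifiable kernel and a uniform $f^*$.

The positive results rest on one inequality, Theorem 2.1. Its proof starts from the bound $\mathcal Nf\le(S\sqrt f)^2$, noted in EL, which dominates each factor of the likelihood by a nonnegative quadratic form in $\sqrt f$. Adding *complex* Gaussian noise to the argument of such a form cannot decrease its expected logarithm, whatever the kernel. This replaces the uniform laws of large numbers for which EL needed regularity of $k$. The remaining ingredient is the PAC-Bayes change of measure, used for Hellinger risk by Zhang (2006) and with real Gaussian perturbations by Audibert and Catoni (2011). That likelihood over a convex model tolerates misspecification in Hellinger distance is known from Baraud and Birgé (2018).

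Other work on likelihood methods is mostly tied to particular kernels. Rates for smoothed likelihood in finite mixtures are given by Yu, Li and Qin (2014) and Du Roy de Chaumaray, Levine and Marbac (2025). Liu, Levine and Zhu (2009) give a penalized EM algorithm for mixing densities. For deconvolution, Devroye (1989) constructs a consistent Fourier estimator, and Cai, Gu and Kenney (2021) prove convergence of the fitted convolution for a penalized likelihood. Kim and Sen (2026) and Di Marzio, Fensore, Passamonti and Pulcini (2026) obtain rates for particular classes of errors. For likelihood restricted to a prescribed small class of pdfs, kernel-free bounds can be had by passing brackets through $\mathcal K$ and applying the theory in van de Geer (2000). In (1.2) no class is prescribed. We know of no earlier necessary and sufficient bandwidth condition for (1.2) outside the direct case.

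## 2. Summary of assumptions and results

The kernel is an arbitrary Markov kernel from $\Omega$ to a measurable space $\Sigma$. For uniformly distributed $Y$, let $\nu$ be the law of $X$, and let $\kappa(x,\cdot)$ be a regular conditional law of $Y$ given $X=x$. We put

$$[\mathcal Kf](x)=\int_\Omega f(y)\,\kappa(x,dy).$$

If $Y$ has pdf $f$, then $X$ has pdf $\mathcal Kf$ with respect to $\nu$. In the case (1.1), this convention changes $L_n$ only by an additive constant. Integrals over $\Sigma$ are with respect to $\nu$ unless another measure is shown. The kernel is *identifiable* if $\mathcal K$ is one-to-one on pdfs.

For nonnegative functions let $H(f,\varphi)=\|\sqrt f-\sqrt\varphi\|_2$. The triangle inequality in $L^2(\kappa(x,\cdot))$ gives

$$H(\mathcal Kf,\mathcal K\varphi)\le H(f,\varphi). \tag{2.1}$$

For pdfs, $\|f-\varphi\|_1\le 2H(f,\varphi)$. The Kullback–Leibler divergence is written $D(\cdot|\cdot)$. The Fisher information, which is the roughness penalty of Good and Gaskins (1971), is

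$$I(f)=4\int_\Omega|\nabla\sqrt f|^2,$$

with $I(f)=\infty$ if $\sqrt f\notin H^1(\Omega)$. It is convex. By Rellich's theorem, the set $\mathcal F_M$ of pdfs with $I(f)\le M$ is compact in $L^1(\Omega)$.

Throughout, $A$ is a pdf on $\mathbb R^d$ that is even in each coordinate and satisfies $A\le C_A\gamma$, where $\gamma$ is the standard normal pdf. The last condition holds for every bounded pdf with compact support. Functions on $\Omega$ are extended to $\mathbb R^d$ so as to be even and 2-periodic in each coordinate. For $0<h\le1$ we set

$$Sf(y)=\int_{\mathbb R^d}A(z)f(y-hz)\,dz=\int_\Omega s_h(y,z)f(z)\,dz .$$

For uniform $A$ on $[-1,1]^d$, this is the smoother of EL without the added constant. The geometric mean $\mathcal Nf(y)$ is concave and positively homogeneous in $f$, and Jensen's inequality gives

$$\mathcal Nf\le(S\sqrt f)^2\quad\text{everywhere.} \tag{2.2}$$

Roughness on the scale $h$ is measured by

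$$\mathcal E(\psi)=\|\psi\|_2^2-\|S\psi\|_2^2 .$$

The estimator $f^n$ is any measurably chosen pdf with

$$L_n(f^n)\le\inf_f L_n(f)+1/n. \tag{2.3}$$

Exact minimizers qualify, and so does the NEMS iterate after a number of steps given in Section 3. Our results hold for every such choice. Constants $C$ and $c$ are positive and depend only on $A$ and $d$, unless we say otherwise.

**Theorem 2.1.** *Let the kernel be arbitrary, and let the $X_i$ have any pdf $g$ with respect to $\nu$, not necessarily of the form $\mathcal Kf$. For all $n\ge1$, $0<h\le1$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$H^2(\mathcal Kf^n,g)+\mathcal E(\sqrt{f^n})\le C\left\{\inf_f\big[H^2(\mathcal Kf,g)+h^2I(f)\big]+\frac{h^{-d}+\log n+t}{n}\right\}, \tag{2.4}$$

*where the infimum is over all pdfs.*

In the remaining theorems $g=\mathcal Kf^*$, and $h=h_n\in(0,1]$ is deterministic. The next one is the main result.

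**Theorem 2.2.** *The following are equivalent.*

(i) *For every identifiable kernel and every $f^*$ with $I(f^*)<\infty$, we have $\|f^n-f^*\|_1\to0$ a.s.*

(ii) *The same holds with convergence in probability.*

(iii) *$h\to0$ and $\liminf nh^{d+2}>0$.*

**Theorem 2.3.** *We have $\|\mathcal Kf^n-\mathcal Kf^*\|_1\to0$ for every kernel and every pdf $f^*$, a.s. or equivalently in probability, if and only if $h\to0$ and $nh^d\to\infty$.*

To state rates, let $\mathcal R_m=\inf_T\sup_{f^*\in\mathcal F_M}\mathbf E\|T-f^*\|_1$ be the minimax risk for the given kernel, over all estimators $T$ based on $m$ observations.

**Theorem 2.4.** *Let $M>0$, $h=n^{-1/(d+2)}$ and $m=\lceil n^{2/(d+2)}\rceil$. There is a constant $C_M$, depending only on $A$, $d$ and $M$, such that for every kernel and every $n$,*

$$\sup_{f^*\in\mathcal F_M}\mathbf E\|f^n-f^*\|_1\le C_M\,\mathcal R_m .$$

*In particular, $f^n$ attains the minimax rate whenever $\mathcal R_j=\mathcal O(\mathcal R_{j^2})$ as $j\to\infty$.*

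The last condition holds when $\mathcal R_j\asymp(\log j)^{-\alpha}(\log\log j)^\beta$. This is the typical behavior in severely ill-posed problems [cf. Carroll and Hall (1988)]. One bandwidth is therefore optimal in rate for all such problems.

**Theorem 2.5.** *Let $A=\gamma$, let the kernel be arbitrary, and let $I(f^*)<\infty$. Let $\mathcal M$ be the set of pdfs that minimize $I(f)$ subject to $\mathcal Kf=g$. If $h\to0$ and $nh^{d+2}\to\infty$, then the $L^1$ distance from $f^n$ to $\mathcal M$ tends to zero in probability.*

Finally, no method can do without some condition on $f^*$.

**Theorem 2.6.** *There is an identifiable kernel for which no sequence of estimators $T_n$ satisfies $\|T_n-f^*\|_1\to0$ in probability for every pdf $f^*$.*

**Remark 2.7.** The necessity in Theorems 2.2 and 2.3 refers to the whole class of kernels. A particular kernel may allow smaller bandwidths. Theorem 2.4 does not assert optimality when $\mathcal R_j$ decays like a power of $j$.

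The proofs occupy Sections 4–6. The facts about $S$ that they use are proved independently in Section 7.

## 3. The NEMS algorithm

For a pdf $f$ with $L_n(f)<\infty$, define a probability measure $\pi_f$ on $\{1,\dots,n\}\times\Omega$ and a pdf $\mathcal Tf$ by

$$\pi_f(i,dy)=\frac{\mathcal Nf(y)\,\kappa(X_i,dy)}{n\,[\mathcal K\mathcal Nf](X_i)},\qquad \mathcal Tf(z)=\sum_i\int s_h(y,z)\,\pi_f(i,dy).$$

The NEMS algorithm is $f_1=1$, $f_{p+1}=\mathcal Tf_p$. The next lemma shows that (2.3) holds for $f_p$ once $p\ge n\log\|s_h\|_\infty$. It follows from monotonicity properties like (1.13) and (1.14) of EL, which go back to Csiszár and Tusnády (1984). We check that no condition on the kernel is needed.

**Lemma 3.1.** $L_n(f_p)-\inf L_n\le p^{-1}\log\|s_h\|_\infty$.

*Proof.* If $L_n(f)$ and $L_n(\varphi)$ are finite, the definitions give

$$D(\pi_f|\pi_\varphi)=\int\mathcal Tf\,\log(f/\varphi)+L_n(f)-L_n(\varphi). \tag{3.1}$$

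Since $\int\log(\mathcal N\mathcal Tf)\,d\pi_f=\int\mathcal Tf\log\mathcal Tf$ is finite, $L_n(\mathcal Tf)$ is finite as well. Taking $f=f_p$ and $\varphi=f_{p+1}$ in (3.1) shows that $L_n(f_p)$ is nonincreasing.

Now take $\varphi=f_p$ and any $f$ with $L_n(f)<\infty$. By data processing, the left side of (3.1) is at least $D(\mathcal Tf|f_{p+1})$. The integral on the right is at most $D(\mathcal Tf|f_p)$. Hence

$$L_n(f_p)-L_n(f)\le D(\mathcal Tf|f_p)-D(\mathcal Tf|f_{p+1}).$$

Sum over $p$, and use $D(\mathcal Tf|1)\le\log\|s_h\|_\infty$. ∎

## 4. The inequality

Let $e_j$, $j\in\{0,1,\dots\}^d$, be the orthonormal cosine basis of $L^2(\Omega)$. By Lemma 7.1, $Se_j=\lambda_je_j$ with $\lambda_0=1$, and

$$\Delta_h=\sum_{j\ne0}\log\frac1{1-\lambda_j^2}\le Ch^{-d}.$$

**Lemma 4.1.** *Let the $X_i$ have pdf $g$, let $B\subset\Sigma$ be measurable, and put $\beta=\int_{\Sigma\setminus B}g$. With probability at least $1-e^{-t}$, the following holds for all real $\psi$ with $\|\psi\|_2=1$, where $p=\mathcal K[(S\psi)^2]$:*

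$$\frac12\sum_{X_i\in B}\log\frac{p(X_i)}{g(X_i)}+\frac n4\big\{H^2(p,g)+\mathcal E(\psi)\big\}\le n\beta+4\Delta_h+\log n+7+t. \tag{4.1}$$

*Proof.* Fix a finite set $J$ of indices containing $0$. For $\zeta\in\mathbb C^J$ put $\varphi_\zeta=\sum_J\zeta_j\lambda_je_j$ and $p_\zeta=\mathcal K(|\varphi_\zeta|^2)$. Let $W_\zeta=\sqrt{p_\zeta/g}$ on $B$ and $W_\zeta=1$ elsewhere. Then

$$m_\zeta=\mathbf EW_\zeta(X_1)\le\int\sqrt{p_\zeta g}+\beta .$$

The variable $F(\zeta)=\sum_i\log W_\zeta(X_i)-n(m_\zeta-1)$ satisfies $\mathbf Ee^{F(\zeta)}=(m_\zeta e^{1-m_\zeta})^n\le1$.

Write $CN(a,v)$ for the circular complex normal law with mean $a$ and $\mathbf E|\zeta-a|^2=v$. Let $\Pi$ be the product of $CN(0,1)$ for $j=0$ and of $CN(0,4/\{n(1-\lambda_j^2)\})$ for $j\in J\setminus\{0\}$. By Fubini's theorem and Markov's inequality, the event $E_J=\{\int e^Fd\Pi\le e^t\}$ has probability at least $1-e^{-t}$. On $E_J$, Jensen's inequality gives

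$$\int F\,dP\le D(P|\Pi)+t \tag{4.2}$$

for all nondegenerate Gaussian laws $P$ simultaneously.

Given $\psi$, with coefficients $\psi_j$, put

$$\varphi=\sum_J\psi_j\lambda_je_j,\qquad p_J=\mathcal K(\varphi^2),\qquad \delta=1-\|\varphi\|_2^2\ge\sum_J(1-\lambda_j^2)\psi_j^2 .$$

Let $P$ be the product of the laws $CN(\psi_j,4/n)$, and let $\Lambda=\sum_{J\setminus\{0\}}\lambda_j^2\le\Delta_h$. We estimate the three terms that occur in (4.2).

First, suppose $p_J(x)>0$. By the Cauchy–Schwarz inequality, $p_\zeta(x)p_J(x)\ge|[\mathcal K(\varphi_\zeta\varphi)](x)|^2$. Under $P$, the quantity $[\mathcal K(\varphi_\zeta\varphi)](x)$ equals $p_J(x)$ plus a rotation invariant complex variable. The mean of $\log|\cdot|$ over a circle is at least its value at the center. Therefore

$$\int\log p_\zeta(x)\,dP(\zeta)\ge\log p_J(x), \tag{4.3}$$

and this is trivial if $p_J(x)=0$.

Second, $\int p_\zeta\,dP=p_J+v$, where $v\ge0$ has integral $V=4(1+\Lambda)/n$. Since $H^2(p_J+v,p_J)\le V$, we have $H^2(p_J+v,g)\ge\frac12H^2(p_J,g)-V$. By concavity of the square root,

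$$\begin{aligned}\int(m_\zeta-1)\,dP&\le\beta+\int\sqrt{(p_J+v)g}-1\\&=\beta+\tfrac12\{V-\delta-H^2(p_J+v,g)\}\\&\le\beta+V-\tfrac12\delta-\tfrac14H^2(p_J,g).\end{aligned} \tag{4.4}$$

Third, $D(CN(a,v)|CN(0,v'))=\log(v'/v)+(v+|a|^2)/v'-1$. Summing over $J$ gives

$$D(P|\Pi)\le\Delta_h-\Lambda+\frac{n\delta}4+\log\frac n4+\frac4n. \tag{4.5}$$

Substitute (4.3)–(4.5) into (4.2), and use $\Lambda\le\Delta_h$ and $4+4/n-\log4\le7$. This yields (4.1) on $E_J$, with $p_J$ and $\delta$ in place of $p$ and $\mathcal E(\psi)$.

Now let $J$ increase to the full index set. With probability at least $1-e^{-t}$, infinitely many of the $E_J$ occur. Since $s_h$ is bounded, $S$ maps $L^2$ boundedly into the bounded functions. Hence $p_J\to p$ uniformly, and also $\delta\to\mathcal E(\psi)$. The lemma follows. ∎

*Proof of Theorem 2.1.* Fix a pdf $f^\circ$, and put $q=\mathcal K\mathcal Nf^\circ$ and $r=\mathcal K\mathcal Nf^n$. Compare $f^n$ with $(f^n+f^\circ)/2$ in (2.3). By concavity of $\mathcal N$,

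$$\sum_i\log\frac{r(X_i)+q(X_i)}{2r(X_i)}\le1 .$$

Let $B=\{g\le4q\}$. Bound the summands from below by $\frac12\log(q/r)$ on $B$, and by $-\log2$ off $B$. By (2.2), $r\le p=\mathcal K[(S\sqrt{f^n})^2]$. Hence

$$\frac12\sum_{X_i\in B}\log\frac{g(X_i)}{p(X_i)}\le1+\sum_{i=1}^n\log U(X_i),\qquad U=\min(2,\sqrt{g/q}). \tag{4.6}$$

By Markov's inequality, the last sum is at most $n(\mathbf EU(X_1)-1)+t$, with probability at least $1-e^{-t}$.

We claim that

$$\mathbf EU(X_1)-1+\beta\le\frac12\int(g-q)+\frac{13}2H^2(g,q). \tag{4.7}$$

The left side is the integral of $g(U-1)$ over $B$ and of $2g$ over its complement. We compare integrands. The case $q=0$ is clear, so put $u=\sqrt{g/q}$ and divide by $q$. For $u\le2$,

$$u^2(u-1)=\tfrac12(u^2-1)+(u+\tfrac12)(u-1)^2 .$$

For $u>2$,

$$\tfrac12(u^2-1)+\tfrac{13}2(u-1)^2-2u^2=(5u-3)(u-2)\ge0 .$$

This proves (4.7). Adding (4.1) and (4.6), we find that with probability at least $1-2e^{-t}$,

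$$H^2(p,g)+\mathcal E(\sqrt{f^n})\le26H^2(q,g)+2\Big(1-\int\mathcal Nf^\circ\Big)+\frac{4(4\Delta_h+\log n+8+2t)}n .$$

Choose $f$ within $1/n$ of the infimum in (2.4), and take $f^\circ=Sf$. By (2.1) and Lemma 7.3, the first two terms on the right are at most $C\{H^2(\mathcal Kf,g)+h^2I(f)\}$. Finally, (2.1) and Lemma 7.1 give

$$H^2(\mathcal Kf^n,p)\le\|\sqrt{f^n}-S\sqrt{f^n}\|_2^2\le C\mathcal E(\sqrt{f^n}),$$

and (2.4) follows. ∎

## 5. Convergence of the regularization method

*Proof of sufficiency in Theorems 2.2 and 2.3.* Take $t=2\log n$. By the Borel–Cantelli lemma, (2.4) holds a.s. for all large $n$. The pdfs of finite Fisher information are dense in Hellinger distance, so the infimum in (2.4) tends to zero with $h$. This proves sufficiency in Theorem 2.3.

Now assume (1.3) and $I(f^*)<\infty$. Then $\log n=o(nh^2)$, so the right side of (2.4) is $\mathcal O(h^2)$. By Lemma 7.2, there are pdfs $\tilde f^n$ in a fixed compact set $\mathcal F_{M'}$ with $\|f^n-\tilde f^n\|_1\to0$. Thus, almost surely,

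$$\begin{gathered}\text{every subsequence of } f^n \text{ has a further subsequence}\\ \text{converging in } L^1 \text{ to a pdf } f \text{ with } I(f)<\infty \text{ and } \mathcal Kf=g.\end{gathered} \tag{5.1}$$

For an identifiable kernel the limit must be $f^*$. ∎

*Proof of Theorem 2.4.* Constants may here depend on $M$. In the manner of Donoho and Liu (1991), put

$$\omega_M(\delta)=\sup\{\|f-\varphi\|_1:\ f,\varphi\in\mathcal F_M,\ H(\mathcal Kf,\mathcal K\varphi)\le\delta\}.$$

For $0<\theta\le1$, the map $f\mapsto1-\theta+\theta f$ multiplies $L^1$ distances by $\theta$. By convexity, it multiplies $I(f)$ and $H^2(\mathcal Kf,\mathcal K\varphi)$ by at most $\theta$. Hence

$$\omega_{M/\theta}(\delta/\sqrt\theta)\le\theta^{-1}\omega_M(\delta). \tag{5.2}$$

Apply Theorem 2.1 with $t=h^{-d}$, and then Lemma 7.2. Outside an event of probability $2e^{-t}\le2h$, there is a pdf $\tilde f$ with $I(\tilde f)\le C$, $H(\tilde f,f^n)\le Ch$ and $H(\mathcal K\tilde f,g)\le Ch$. So the risk of $f^n$ is at most $Ch+\omega_C(Ch)$. For $C$ large, the pair $1$ and $1+\frac h2\cos\pi y_1$ shows that $\omega_C(Ch)\ge h/\pi$. By (5.2), the risk is therefore at most $C'\omega_M(h/3)$.

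On the other hand, $m\le2h^{-2}$. If $H(\mathcal Kf,\mathcal K\varphi)\le h/3$, the two laws of a sample of size $m$ are within total variation distance $\sqrt m\,h/3\le\frac12$. The risks of any estimator at $f$ and at $\varphi$ then sum to at least $\frac12\|f-\varphi\|_1$. Thus $\mathcal R_m\ge\frac14\omega_M(h/3)$, which proves the inequality.

The last assertion follows because $\mathcal R_j$ is nonincreasing, and a fixed number of squarings takes $m$ to at least $n$. ∎

*Proof of Theorem 2.5.* By compactness $\mathcal M$ is not empty. Let $f^\dagger\in\mathcal M$ and $I^\dagger=I(f^\dagger)$. Fix $\theta\in(0,1)$, and put $h_1=h\sqrt{1-\theta}$ and $h_2=h\sqrt\theta$. Subscripts on operators now denote bandwidths.

Since $s_h$ is bounded below and $L_n(f^n)<\infty$, the function $\log f^n$ is integrable. The semigroup property of the normal smoother gives $\mathcal N_hf^n=\mathcal N_{h_2}\mathcal N_{h_1}f^n$. Let $\mu_n=\int\mathcal N_{h_1}f^n\in(0,1]$. By (2.2), $\mathcal N_hf^n\le\mu_n(S_{h_2}\psi)^2$ for some $\psi$ of norm one. With $q=\mathcal K\mathcal N_hS_hf^\dagger$, it follows from (2.3) that

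$$\sum_i\log\frac{q(X_i)}{g(X_i)}-1\le n\log\mu_n+\sup_{\|\psi\|_2=1}\sum_i\log\frac{\mathcal K[(S_{h_2}\psi)^2](X_i)}{g(X_i)} .$$

By Lemma 4.1 with $B=\Sigma$, the positive part of the supremum has expectation $\mathcal O(h^{-d}+\log n)=o(nh^2)$. By the log-sum inequality and Lemma 7.3, $\int g\log(g/q)\le\frac12h^2I^\dagger$. Since $1-\mu_n\le-\log\mu_n$, the nonnegative variables $Z_n=2(1-\mu_n)/h_1^2$ satisfy

$$\limsup\mathbf EZ_n\le I^\dagger/(1-\theta).$$

Let $\eta>0$, and let $B_n$ be the event that $f^n$ has distance at least $\eta$ from $\mathcal M$. By compactness there is $c_\eta>0$, not depending on $\theta$, such that $I(f)\ge I^\dagger+c_\eta$ for every solution of $\mathcal Kf=g$ at distance at least $\eta$ from $\mathcal M$. By (5.1) and Lemma 7.4(b),

$$\liminf\,(Z_n-c_\eta1_{B_n})\ge I^\dagger\quad\text{a.s.}$$

Fatou's lemma gives $c_\eta\limsup\mathbf P(B_n)\le I^\dagger\theta/(1-\theta)$. Let $\theta\to0$. ∎

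## 6. Necessity of the conditions

*Proof of necessity in Theorem 2.3.* Take $X=Y$, and let $\hat f=n^{-1}\sum_is_h(X_i,\cdot)$. Then $L_n(f)=-\int\hat f\log f$, so $D(\hat f|f^n)\le1/n$ and $\|\hat f-f^n\|_1\to0$. What remains is the classical situation of Devroye (1983), and we give the short argument.

Suppose $h\to h_0>0$ along a subsequence. For $f^*=1+\frac12\cos\pi y_1$, the integral $\int\hat f\cos\pi y_1$ tends to $\frac14\int A(z)\cos(\pi h_0z_1)\,dz$. This is less than $\frac14=\int f^*\cos\pi y_1$.

Suppose instead that $h\to0$, and that $nh^d$ is bounded along a subsequence. Take $f^*=1$, and choose $r$ so that $A$ gives mass at least $\frac34$ to $[-r,r]^d$. For $y\in[rh,1-rh]^d$, the cube $y+[-rh,rh]^d$ contains no observation with probability $(1-(2rh)^d)^n$, which stays away from zero. Given this event, $\hat f(y)$ has mean at most $\frac12$ for small $h$. So $\mathbf E\|\hat f-1\|_1$ stays away from zero. The error is bounded, so it does not tend to zero in probability. ∎

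Both examples have an identifiable kernel and $I(f^*)<\infty$. For Theorem 2.2 it therefore remains to treat a subsequence on which

$$h\to0,\qquad nh^d\to\infty,\qquad nh^{d+2}\to0. \tag{6.1}$$

We first construct a kernel that depends on $n$.

Let $R$ and $1/a\ge4$ be powers of two, and let $0<w<1$. Partition $\Omega$ into cubes $Q$ of side $1/R$. Let $\Gamma$ be the set of $y$ for which the fractional part of $Ry_1$ lies within $a/2$ of $\frac12$, so that $|\Gamma|=a$. Let $\ell$ be the integer power of two with $h/\sqrt w\le\ell<2h/\sqrt w$. For small $h$, the set $\Gamma$ is a union of $m=a\ell^{-d}$ dyadic cubes of side $\ell$, which we call *cells*.

The *test kernel* outputs a cell. With probability $\frac12$ it picks one uniformly at random. Otherwise it reports the cell containing $y$ if $y\in\Gamma$, and a uniformly chosen cell of $Q$ if $y\in Q\setminus\Gamma$.

Let $K_0$ be a kernel with a finite output set $\Sigma_0$, disjoint from the set of cells, that is constant in $y$ on each $Q$. We use the test kernel with probability $w$, and $K_0$ otherwise. For a cell $x\subset Q$ we then have $\nu(x)=w/m$ and

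$$[\mathcal KF](x)=\frac12\int_\Omega F+\frac m2\int_xF+\frac1{2|Q|}\int_{Q\setminus\Gamma}F. \tag{6.2}$$

On $\Sigma_0$, the function $\mathcal KF$ depends only on the integrals $\int_QF$.

**Lemma 6.1.** *There are $a$ and $w_0>0$, depending only on $A$ and $d$, with the following property. Fix $R$, $K_0$ and $w\le w_0$, let $f^*=1$, and assume (6.1). Then for all large $n$, with probability at least $\frac34$, every pdf $f^n$ satisfying (2.3) has $\|f^n-1\|_1>a$.*

*Proof.* Let $J$ be a power of two, to be chosen. Group the cells into dyadic *blocks* of side $J\ell$. Also arrange the cells of each $Q$ in fixed pairs $(x,x')$. The constants in $C$ and $\mathcal O(\cdot)$ depend only on $A$ and $d$. The symbol $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed, and all estimates are for large $n$.

Put $\tau^2=m/(nw)$. By (6.1),

$$m\to\infty,\qquad\tau\to0,\qquad h^2=o(\tau^2),\qquad 1/n=o(\tau^2).$$

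*Step 1: the sample.* Let $G_n$ be the empirical law, and write $G_n(x)=(w/m)(1+z(x))$ for cells $x$. Let $\operatorname{Av}$ denote the average over cells, and let $\chi^2=\sum_x(G_n(x)-\nu(x))^2/\nu(x)$, summed over all outputs. With probability at least $\frac34$, all of the following hold:

(a) $\operatorname{Av}z^4\le40\tau^4$.

(b) After the cells of each block are merged, the $\chi^2$ distance is at most $20w\tau^2/J^d$.

(c) The contribution of $\Sigma_0$ to $\chi^2$ is at most $w^2\tau^2$.

(d) The average $T$ of $|z(x)-z(x')|$ over the pairs is at least $\tau/2$.

Indeed, the cell counts are binomial with mean $\tau^{-2}\ge1$, so $\mathbf Ez^4\le4\tau^4$. Each category contributes at most $1/n$ to the mean of a $\chi^2$ distance. By Markov's inequality, (a) and (b) each fail with probability at most $\frac1{10}$, and (c) fails with probability $o(1)$.

For (d), the difference $z(x)-z(x')$ has second moment $2\tau^2$ and fourth moment at most $16\tau^4$. Hölder's inequality gives $\mathbf ET\ge\tau/\sqrt2$. Changing one observation changes $T$ by at most $4/(nw)$, so the Efron–Stein inequality gives $\operatorname{Var}T\le8/(nw^2)=o(\tau^2)$. Thus (d) fails with probability $o(1)$.

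Assume (a)–(d) from now on. They imply

$$\chi^2\le8w\tau^2,\qquad\sum_x|G_n(x)-\nu(x)|\le4w\tau. \tag{6.3}$$

*Step 2: a pdf with a large likelihood.* Let $\rho_0$ be a smooth, positive, even function with period one and mean one, equal to $1/(2a)$ within $a/2$ of $\frac12$. Put $\rho(y)=\rho_0(Ry_1)$. This pdf has half of its mass on $\Gamma$, and yet $\mathcal K\rho=1$, by (6.2).

Fix a smooth function with values in $[0,1]$ and integral $\frac12$, supported inside the unit cube. Let $\sigma$ equal $\varepsilon(x)$ times its rescaled copy on each cell $x$, and zero off $\Gamma$. The signs $\varepsilon(x)=-\varepsilon(x')=\pm1$ are chosen so that $\operatorname{Av}(\varepsilon z)=T/2$. Put $\varepsilon=0$ on $\Sigma_0$. Since $\int_Q\rho\sigma=0$ for every $Q$, (6.2) gives $\mathcal K(\rho\sigma)=\varepsilon/8$.

Let $\alpha=c_1\tau$, with $c_1$ to be chosen, and let $f^\circ$ be the pdf proportional to $\rho e^{\alpha\sigma}$. Its normalizing constant is $1+\mathcal O(\alpha^2)$. By Taylor's formula and the symmetry of $A$,

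$$S\sigma=\sigma+\mathcal O(h^2/\ell^2)=\sigma+\mathcal O(w),\qquad S\log\rho=\log\rho+o(\alpha).$$

Hence $\mathcal Nf^\circ=\rho\,(1+\alpha\sigma+\mathcal O(w\alpha))$ uniformly, and

$$v=\mathcal K\mathcal Nf^\circ-1=\alpha\varepsilon/8+\mathcal O(w\alpha).$$

By (d) and (6.3),

$$\int v\,d(G_n-\nu)\ge\frac{w\alpha\tau}{32}-Cw^2\alpha\tau,\qquad\int v^2\,dG_n\le Cw\alpha^2 .$$

The Lipschitz constant of $\log f^\circ$ is at most $C\alpha/\ell$ plus a quantity independent of $n$. Since $h^2=o(\alpha^2)$, Lemma 7.4(a) gives $\int v\,d\nu\ge-Cw\alpha^2$. Using $\log(1+v)\ge v-v^2$, we obtain

$$-L_n(f^\circ)\ge w\alpha\,(\tau/32-Cw\tau-C\alpha).$$

Choose $w_0$ and $c_1$ small. Then

$$-L_n(f^\circ)\ge c_2w\tau^2, \tag{6.4}$$

where $c_2>0$ depends only on $A$ and $d$. In particular, it does not depend on $a$ or $J$.

*Step 3: pdfs near the truth have a smaller likelihood.* Let $f$ be a pdf with $L_n(f)\le0$ and $\|f-1\|_1\le a$. Put $\psi=\sqrt f$, $\varphi=S\psi$ and $p=\mathcal K(\varphi^2)$. By (2.2) and the log-sum inequality,

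$$0\le-L_n(f)\le\int\log p\,dG_n\le\log\int p\,d\nu+D(G_n|\nu)\le-\mathcal E(\psi)+\chi^2. \tag{6.5}$$

Thus $\mathcal E(\psi)\le8w\tau^2$.

Let $\bar p$ be obtained by averaging $p$ over each block, leaving it unchanged on $\Sigma_0$. The reasoning of (6.5), applied to the merged data, and (b) give

$$\int\log\bar p\,dG_n\le20w\tau^2/J. \tag{6.6}$$

On the cells put $u=p/\bar p-1$, so that $\operatorname{Av}u=0$. By (6.2), $\bar p\ge\frac14$ there. Writing $F_b$ for the mean of a function $F$ over a block $b$, we get

$$\operatorname{Av}|u|\le2\sum_b\int_b|\varphi^2-(\varphi^2)_b|\le4\sum_b\int_b|\varphi^2-(\varphi_b)^2|\le8\|\varphi\|_{L^2(\Gamma)}\Big(\sum_b\int_b(\varphi-\varphi_b)^2\Big)^{1/2}.$$

Since $\int_\Gamma f\le2a$, Lemma 7.1 gives $\|\varphi\|_{L^2(\Gamma)}\le\sqrt{2a}+C\sqrt{\mathcal E(\psi)}\le2\sqrt a$. To bound the last sum, replace $\varphi$ by the function $\tilde\psi$ of Lemma 7.2, and use the Poincaré inequality on each block. The sum is at most

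$$2\|\varphi-\tilde\psi\|_2^2+C(J\ell)^2\|\nabla\tilde\psi\|_2^2\le C(J\ell/h)^2\mathcal E(\psi)\le CJ^2\tau^2 .$$

Hence $\operatorname{Av}|u|\le C\sqrt a\,J\tau$. Now

$$\int\log(p/\bar p)\,dG_n=w\operatorname{Av}\big[(1+z)\log(1+u)-u\big].$$

The bracket is at most $zu$. Maximizing over $u$ shows that it is also at most $z^2$. Use the first bound where $|z|\le J\tau$. Elsewhere use $z^2\le z^4/(J\tau)^2$ and (a). Together with (6.6), this gives

$$-L_n(f)\le w\tau^2\big(60/J+CJ^2\sqrt a\big).$$

Choose $J$, and then $a$, so that the last factor is less than $c_2/2$. By (2.3) and (6.4), $-L_n(f^n)>c_2w\tau^2/2$ for large $n$. So $\|f^n-1\|_1>a$. ∎

*Proof of necessity in Theorem 2.2.* Assume (6.1) along a subsequence. Let $K^{(0)}$ have a single output, and put $n_0=1$. Given $K^{(k-1)}$, choose a power of two $R_k\ge k$ such that $K^{(k-1)}$ is constant on the cubes of side $1/R_k$. Put $w_k=\min\{w_0,\,2^{-k}/(4n_{k-1})\}$. Apply Lemma 6.1 with $K_0=K^{(k-1)}$. It provides $n_k>n_{k-1}$ and a kernel $K^{(k)}$, the mixture of $K^{(k-1)}$ and a $k$th test kernel, for which its conclusion holds at sample size $n_k$.

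Define one kernel $K$ as follows. Toss independent coins with success probabilities $w_1,w_2,\dots$. Almost surely only finitely many succeed. Use the $k$th test kernel if the last success is the $k$th, and use $K^{(0)}$ if there is none. The output sets of the different stages are kept disjoint.

Each stage has positive probability. At stage $k$ the output lies in a given cube $Q$ of side $1/R_k$ with probability $\frac12(|Q|+\int_Qf)$. Since $R_k\to\infty$, the kernel $K$ is identifiable.

Ignoring all coins after the $k$th gives $K^{(k)}$. So samples of size $n_k$ from $K$ and $K^{(k)}$ can be coupled to agree with probability at least $1-n_k\sum_{i>k}w_i\ge\frac34$. When they agree, they define the same function $L_{n_k}$, because $\kappa(x,\cdot)$ does not depend on the probabilities of the stages. Hence, for the kernel $K$ and $f^*=1$,

$$\mathbf P\big(\|f^{n_k}-1\|_1>a\big)\ge\tfrac12\quad\text{for every }k.\qquad∎$$

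The next proof adapts to pdfs the mechanism behind injective operators whose inverses cannot be regularized [see Vinokurov, Petunin and Plichko (1979)].

*Proof of Theorem 2.6.* Let $u$ be the uniform pdf on $\Omega_0=[0,\frac12]\times[0,1]^{d-1}$, and let $v_1,v_2,\dots$ be the nonconstant Walsh functions of $\Omega_0$. Partition $\Omega\setminus\Omega_0$ into sets $\Omega_{k,m}$, $k,m\ge1$, of positive measure, with uniform pdfs $u_{k,m}$.

For $y\in\Omega_0$ the output is a pair $(j,\xi)$. Here $j\ge1$ has probability $2^{-j}$, and $\xi=\pm1$ has conditional mean $2^{-j}v_j(y)$. For $y\in\Omega_{k,m}$ the output is $y$ itself with probability $2^{-m}$. Otherwise it is $(j,\xi)$, with $j$ as before and $\xi$ of conditional mean $1_{\{j=k\}}$.

The outputs that reveal $y$ determine a pdf off $\Omega_0$. The others then determine its Walsh coefficients on $\Omega_0$. So the kernel is identifiable. Moreover,

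$$2^{-k}\mathcal K(u_{k,m}-u)\to\mathcal K(uv_k)\quad\text{in }L^1\text{ as }m\to\infty. \tag{6.7}$$

Suppose that $T_n$ is consistent for all pdfs. Start with $f_1=u$ and $k_1=4$. Given $f_i$ and $k_i$, put $\varphi_i=f_i+\frac12uv_{k_i}$. Choose $n_i\ge i$ such that $\|T_{n_i}-\varphi_i\|_1\le\frac18$ with probability at least $\frac34$ under $\varphi_i$. By (6.7), we can choose $m$ so that

$$f_{i+1}=f_i+2^{-k_i-1}(u_{k_i,m}-u)$$

satisfies $n_i\|\mathcal Kf_{i+1}-\mathcal K\varphi_i\|_1\le\frac18$. Then choose $k_{i+1}>k_i$ with $n_i2^{-k_{i+1}}\le\frac1{16}$. Throughout we have $f_i\ge u/2$, so the $f_i$ and $\varphi_i$ are pdfs.

The $f_i$ converge in $L^1$ to a pdf $f^*$ with $\|f^*-f_i\|_1\le\frac18$ and $n_i\|f^*-f_{i+1}\|_1\le\frac18$. The samples of size $n_i$ under $f^*$ and $\varphi_i$ are therefore within total variation distance $\frac14$, while $\|\varphi_i-f^*\|_1\ge\frac38$. So under $f^*$ we have $\|T_{n_i}-f^*\|_1\ge\frac14$ with probability at least $\frac12$, for every $i$. This is a contradiction. ∎

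## 7. On the smoothing operator

**Lemma 7.1.** *The function $s_h$ is symmetric and at most $Ch^{-d}$. We have $Se_j=\lambda_je_j$, and*

$$1-\lambda_j^2\ge c\min(1,h^2|j|^2),\qquad\|\psi-S\psi\|_2^2\le C\mathcal E(\psi),\qquad\Delta_h\le Ch^{-d}.$$

*Proof.* The value $s_h(y,z)$ is the sum of $h^{-d}A((y-z')/h)$ over the reflected images $z'$ of $z$. Symmetry follows from the evenness of $A$, and the bound from $A\le C_A\gamma$.

Evenness also gives $\lambda_j=\hat A(\pi hj)$, where $\hat A$ is the characteristic function of $A$. This function has a nondegenerate maximum at zero, satisfies $|\hat A|<1$ elsewhere, and vanishes at infinity. This yields the first inequality. It also shows that $\inf\hat A>-1$, so $(1-\lambda_j)^2\le C(1-\lambda_j^2)$. Since $\mathcal E(\psi)=\sum(1-\lambda_j^2)\psi_j^2$, the second inequality follows.

Finally, $\sum\lambda_j^2=\iint s_h^2\le Ch^{-d}$, and so

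$$\Delta_h\le\sum_{0<|j|<1/h}\log\frac C{h^2|j|^2}+C\sum_j\lambda_j^2\le C\sum_{0<|j|<1/h}(h|j|)^{-1/2}+Ch^{-d}\le Ch^{-d}.\qquad∎$$

**Lemma 7.2.** *Let $f$ be a pdf and $\psi=\sqrt f$. There are a function $\tilde\psi$ and a pdf $\tilde f$ such that*

$$\|\psi-\tilde\psi\|_2^2+h^2\|\nabla\tilde\psi\|_2^2\le C\mathcal E(\psi),\qquad H^2(f,\tilde f)+h^2I(\tilde f)\le C\mathcal E(\psi).$$

*Proof.* Let $\tilde\psi\ge0$ be the result of applying the normal smoother of bandwidth $h$ to $\psi$. Its coefficients are $e^{-x_j/2}\psi_j$, with $x_j=\pi^2h^2|j|^2$. Each of $(1-e^{-x/2})^2$, $xe^{-x}$ and $1-e^{-x}$ is at most $\min(1,x)$. Lemma 7.1 thus gives the first bound, and also $0\le1-\|\tilde\psi\|_2^2\le C\mathcal E(\psi)$.

Take $\tilde f=\tilde\psi^2+1-\|\tilde\psi\|_2^2$. Then $I(\tilde f)\le4\|\nabla\tilde\psi\|_2^2$ and $H^2(\tilde f,\tilde\psi^2)\le1-\|\tilde\psi\|_2^2$, which gives the second bound. ∎

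**Lemma 7.3.** *For every pdf $f$ with $I(f)<\infty$,*

$$H^2(f,\mathcal NSf)+1-\int\mathcal NSf\le\int f\log\frac f{\mathcal NSf}\le\frac12C_Ah^2I(f).$$

*For $A=\gamma$ one may take $C_A=1$.*

*Proof.* The first inequality follows from $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

By Sobolev embedding, $f\log f$ is integrable. By the symmetry of $S$, the middle term equals

$$\int f\log f-\int Sf\log Sf=\int_\Omega\operatorname{Ent}_A\big(f(y-h\,\cdot)\big)\,dy,$$

where $\operatorname{Ent}_A(F)=\inf_{b>0}\int\{F\log(F/b)-F+b\}A$. The integrand in this definition is nonnegative, so $\operatorname{Ent}_A\le C_A\operatorname{Ent}_\gamma$, as in Holley and Stroock (1987).

The logarithmic Sobolev inequality of Gross (1975) states that $\operatorname{Ent}_\gamma(G^2)\le2\int|\nabla G|^2\gamma$ for $G\in H^1(\gamma)$. Apply it to $G(z)=\sqrt f(y-hz)$ and integrate over $y$. ∎

**Lemma 7.4.** (a) *If $f$ is a pdf and $\log f$ has Lipschitz constant $L$, then $\int\mathcal Nf\ge1-Ch^2L^2$.*

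(b) *Let $A=\gamma$. If $h_k\to0$ and the pdfs $f_k$ converge in $L^1$ to $f$, with $I(f)<\infty$, then*

$$\liminf_k\ 2h_k^{-2}\Big(1-\int\mathcal N_{h_k}f_k\Big)\ge I(f).$$

*Proof.* (a) With $u=\log f$ we have $\mathcal Nf\ge f(1+Su-u)$. By symmetry, and since $|e^a-e^b|\le(e^a+e^b)|a-b|$,

$$\begin{aligned}\int f(u-Su)&=\frac12\iint s_h(y,z)(f(y)-f(z))(u(y)-u(z))\,dy\,dz\\&\le\iint s_h(y,z)f(y)(u(y)-u(z))^2\,dy\,dz\le Ch^2L^2.\end{aligned}$$

(b) Let $\langle\cdot\rangle$ denote the mean over the period cell $[-1,1]^d$. Let $b$ be a smooth periodic vector field, and let $Z$ be standard normal. Since $\mathbf EZ=0$, Jensen's inequality gives

$$\mathcal N_hf_k(y)\le\mathbf E\big[f_k(y+hZ)\,e^{h\,b(y)\cdot Z}\big].$$

Average over $y$, translate the variable, and expand in $h$. This yields

$$\int\mathcal N_hf_k\le\big\langle f_k\,\mathbf Ee^{h\,b(\cdot-hZ)\cdot Z}\big\rangle=1-\frac{h^2}2\big\langle f_k(2\operatorname{div}b-|b|^2)\big\rangle+\mathcal O(h^3),$$

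where the implied constant depends only on $b$ and $d$. The lower limit in question is therefore at least

$$\big\langle f(2\operatorname{div}b-|b|^2)\big\rangle=I(f)-\big\langle f\,|b+\nabla f/f|^2\big\rangle .$$

Smooth periodic fields are dense in $L^2(f\,dy)$, so the last term can be made arbitrarily small. ∎

Part (b) takes the place of Lemma 7.5 of EL. The proof given there uses the inequality $Sf-2(S\sqrt f)^2+\mathcal Nf\ge0$. That inequality fails at $y$ when $f$ is the indicator of a set whose $s_h(y,\cdot)$-mass lies strictly between $\frac12$ and $1$, and we have not used it.

## References

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* **39** 2766–2794.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46** 3767–3804.

Cai, Y., Gu, H. and Kenney, T. (2021). Deconvolution density estimation with penalised MLE. arXiv:2105.11205.

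Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions Suppl.* **1** 205–237.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

Devroye, L. (1989). Consistent deconvolution in density estimation. *Canad. J. Statist.* **17** 235–239.

Di Marzio, M., Fensore, S., Passamonti, C. and Pulcini, S. (2026). Regularized-likelihood deconvolution with posterior-density reconstruction. arXiv:2608.00240.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

Du Roy de Chaumaray, M., Levine, M. and Marbac, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.

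Eggermont, P. P. B. (1999). Nonlinear smoothing and the EM algorithm for positive integral equations of the first kind. *Appl. Math. Optim.* **39** 75–91.

Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. *Ann. Statist.* **23** 199–220.

Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97** 1061–1083.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statist. Phys.* **46** 1159–1194.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Liu, L., Levine, M. and Zhu, Y. (2009). A functional EM algorithm for mixing density estimation via nonparametric penalized likelihood maximization. *J. Comput. Graph. Statist.* **18** 481–504.

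Silverman, B. W., Jones, M. C., Wilson, J. D. and Nychka, D. W. (1990). A smoothed EM approach to indirect estimation problems, with particular reference to stereology and emission tomography. *J. Roy. Statist. Soc. Ser. B* **52** 271–324.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge Univ. Press.

Vinokurov, V. A., Petunin, Yu. I. and Plichko, A. N. (1979). Measurability and regularizability of mappings inverse to continuous linear operators. *Math. Notes* **26** 781–785.

Yu, T., Li, P. and Qin, J. (2014). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. arXiv:1407.3152.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
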